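# How Stale Must Truthful Aggregation Be? Tight Bounds for Rational Clients with Concave Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In utility-constrained federated aggregation (FedUCA; Yashwanth et al., 2026), a client joins a round only if its aggregation weight lifts a concave utility to a threshold. The guarantees of that framework assume honest thresholds and bounded staleness. We determine how small the staleness can be when honesty has to be in the clients' interest.

We consider $N$ clients whose utilities depend only on their own weights, with utilities and thresholds fixed over time. Weights obey FedUCA's cap $n_s/N$, where $3\le n_s\le N/2$. If the smallest acceptable weights sum to at most $D\in[1,n_s]$, a server that knows them achieves staleness $\Theta(D)$. For every smooth, increasing, concave curve $u$, we prove that truthfulness for clients at least as risk-averse as $u$ multiplies this by a factor given, up to absolute constants, by one differential equation.

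For relative risk aversion at least $\rho\ge0$ and large $n=n_s/D$, the factor has order
$$n^{1-\rho}\ \ (\rho<1),\qquad e^{\sqrt{2\ln n}}\ \ (\rho=1),\qquad (\ln n)^{1/(\rho-1)}\ \ (\rho>1).$$
For increasing quadratic utilities it has order $n$, so no truthful rule beats random priority by more than a constant. The lower bound extends to Bayes–Nash equilibria of multi-round protocols.

## 1 Introduction

Federated Learning (FL) trains a shared model by repeatedly averaging client updates [1]. In cross-silo deployments, an institution can decline any round that does not benefit it. Yashwanth et al. [2] model this decision through the aggregation weight. Each client reports a concave utility of its own weight and a threshold, and their server, FedUCA, chooses randomized weights that try to meet the thresholds.

Their convergence bound depends on a maximum delay $\nu_{\max}$ between a client's updates and on a minimum cohort size $S$. Both enter as assumptions, as does truthful reporting. In one of their experiments, a 10% inflation of all thresholds lowers participation from 53% to 1.3%. They leave incentive compatibility, and a bound on $S$ in terms of system parameters, as open questions.

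Incentives and delay are linked. To bound the delay, the server must regularly give a large weight to a client with a high threshold. Every other client can claim that threshold, and must be given enough weight not to want to. All of this weight comes from one simplex. Concavity helps, because a risk-averse client prefers a moderate weight often to a large weight rarely. We find out how much it helps.

Our contributions, in the fixed-type model of Section 3, are as follows.

- **A lower bound for all protocols.** For each reference curve $u$ we define a function $\Phi_u$. We give a distribution of thresholds under which the most demanding clients participate in an $O(1/(D\,\Phi_u(D/N)))$ fraction of rounds in every equilibrium. The utility curve is public and common to all clients.
- **A matching truthful protocol.** For private curves at least as risk-averse as $u$, it guarantees $\nu_{\max}=O(D\,\Phi_u(D/N))$ and $S\ge\lfloor N/(144D)\rfloor$. It also keeps FedUCA's pointwise bound on the aggregation discrepancy.
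- **A transition at logarithmic utility.** For power-law curves the price of truthfulness passes from polynomial to polylogarithmic at $\rho=1$. For $\rho\ge1$ we also obtain the leading constant in the limit $n_s/N\to0$, $n\to\infty$. Rules that stay truthful after the server's random draw is revealed pay order $n$ for every curve.

## 2 Related Work

Non-monetary incentives in FL include maximizing the number of clients who prefer the global model [3] and shaping model accuracy to deter free riding [4]. FedUCA [2] makes the aggregation weight itself the incentive. We use its client model.

With weight read as a currency, the problem resembles budget-feasible procurement [5]. There the objective is total value, and the optimal ratio for additive values in large markets is $1-1/e$ [6]. Such mechanisms may never select an expensive seller, so they give no bound on staleness. We borrow from [6] the device of scaling each client's menu using only the other clients' reports.

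The closest work is on truthful surveys, by Roth and Schoenebeck [7] and Chen et al. [8]. They sample every cost type with positive probability through menus of price–probability pairs, a format we adopt. Their agents are risk-neutral, their prior is known, and their objective is an estimator's variance. In that setting, random take-it-or-leave-it offers lose nothing [7]. In ours they can be exponentially worse than the optimum.

Screening through risk aversion is classical in auctions [9] and has been used to allocate budgets [10]. To our knowledge, its effect on the smallest selection probability has not been determined before.

**Table 1.** Comparison with the closest settings.

| Work | Agents' utility | Truthful | Objective |
|---|---|---|---|
| Procurement [5, 6] | Linear | Yes | Total value |
| Surveys [7, 8] | Linear | Yes | Variance under a known prior |
| FedUCA [2] | Concave | Assumed | Squared threshold shortfall |
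| This paper | Concave | Yes | Worst client's staleness |

## 3 Method

We define the model in Sections 3.1 and 3.2, construct the menu and the protocol in Sections 3.3 and 3.4, and state the guarantees in Section 3.5.

### 3.1 Rational Participation

In each round the server chooses $\boldsymbol\alpha\in[0,m]^N$ with $\sum_k\alpha_k=1$, where
$$m=n_s/N,\qquad 3\le n_s\le N/2.$$
In FedUCA, $n_s$ is the number of strategies, and the cap follows from the column sums of its strategy matrix. The cap implies the discrepancy bound of [2]:
$$\|\boldsymbol\alpha-\mathbf 1/N\|^2=\textstyle\sum_k\alpha_k^2-1/N\le (n_s-1)/N. \tag{1}$$

Client $k$ has a private *type* $(u_k,\gamma_k)$, fixed over time. After seeing its weight, it either participates and gains $u_k(\alpha_k)-\gamma_k$, or declines and gains $0$. It maximizes its expected total gain. A client with weight zero cannot participate. An honest client participates exactly when $u_k(\alpha_k)\ge\gamma_k$. As in [2], any strictness margin is absorbed into $\gamma_k$.

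We assume that the acceptable weights form a nonempty subset of $(0,m]$ bounded away from zero. The smallest is the client's *demand* $d_k$. We consider profiles with
$$\textstyle\sum_k d_k\le D,\qquad 1\le D\le n_s,$$
and write $n=n_s/D$. FedUCA's own threshold update sets $\gamma_k$ to the utility of the previous weight, which corresponds to $D=1$.

### 3.2 Clients' Utility Functions

A *reference curve* is a $C^2$ function $u:(0,m]\to\mathbb R$ with $u'>0$ and $u''\le0$. The class $\mathcal C(u)$ consists of the types with $u_k=\phi_k\circ u$ for a continuous concave $\phi_k$. This is Pratt's notion of being at least as risk-averse as $u$ [11], except that we also allow $\phi_k$ to decrease. For linear $u$, the class contains every continuous concave curve.

A *rule* maps reported types in $\mathcal C(u)$ to a lottery over weight vectors. It is *truthful* if honest reporting maximizes each client's expected gain, whatever the others report. It is *universally truthful* if this holds for every outcome of the server's randomness.

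Let $\pi_k$ be the probability that client $k$ participates when all are honest. If the lottery is redrawn each round, $1/\pi_k$ is the mean time between its updates. The *staleness* of a rule is the supremum of $\max_k1/\pi_k$ over profiles of total demand at most $D$. We write $\nu^*(u,D)$ for the infimum of the staleness over truthful rules.

### 3.3 Solving for the Menu

We let a client ask for any weight $p$ and grant it with probability proportional to a nonincreasing function $X(p)$. We want $pX(p)$, the client's expected consumption, to stay below its true demand or a small base level $b$.

For $0<b<m$, solve
$$P'(z)=\frac{u(P)-u(e^{-z}P)}{u'(P)},\qquad P(0)=b, \tag{2}$$
until $P$ reaches $m$. Lemma A.1 shows that it does. Define
$$X_b(p)=1\ \ (p\le b),\qquad X_b(P(z))=e^{-z},\qquad \Phi_u(b)=1/X_b(m).$$
For $b\ge m$, set $X_b\equiv1$ and $\Phi_u(b)=1$. For example, $u=\ln$ gives $X_b(p)=e^{-\sqrt{2\ln(p/b)}}$ for $p\ge b$.

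### 3.4 Server Algorithm and Communication Protocol

Let $g=\lceil1/m\rceil$, so that $g\le3/(2m)\le N/2$. The algorithm has parameters $\lambda>0$, $\underline D\ge1$ and an integer $K\in[2,N/g]$. Fix $K$ disjoint groups of $g$ clients. The defaults are $\lambda=11$, $\underline D=1$ and $K=2$, and they require no knowledge of $D$.

**Algorithm 1.**

1. Draw one of the groups, $G$, uniformly. Independently draw $y$ uniformly from $[0,1)$.
2. For each $k\notin G$, set
$$D_k=\max\Big\{\underline D,\ m+\sum_{j\notin G,\,j\ne k}d_j\Big\},\qquad b_k=\lambda D_k/N.$$
3. Let $p_k$ be the smallest acceptable weight maximizing $X_{b_k}(p)(u_k(p)-\gamma_k)$. Set
$$f_k=\frac{(1-m)\,X_{b_k}(p_k)}{(1+\lambda)D_k}.$$
4. Starting from $0$, place half-open intervals of lengths $f_k$ end to end, in decreasing order of $p_k$. Give client $k$ weight $p_k$ if its interval meets $y+\mathbb Z$, and weight $0$ otherwise.
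5. Divide the remaining weight equally within $G$.

Step 4 is systematic sampling [12].

For the multi-round protocol, the server uses the defaults and performs steps 1–3 from a single set of reports, preparing the intervals for both groups. It then alternates between the two groups, starting with the one drawn. In round $t=0,1,\dots$ it uses the offset $y+\lfloor t/2\rfloor\omega \bmod 1$, where $\omega=(\sqrt5-1)/2$. This is golden-ratio scheduling [13].

### 3.5 Analysis

Fix a reference curve $u$ and $D\in[1,n_s]$, and abbreviate $\Phi=\Phi_u(D/N)$.

A *protocol* is any finite-horizon procedure to which the server commits and whose weights satisfy the constraints of Section 3.1. It may use arbitrary messages, randomness and past participation decisions.

**Proposition 3.1 (Lower bound).** *There is a finitely supported distribution of thresholds with the following properties when all clients have curve $u$ and draw their thresholds independently from it. The expected total demand is at most $D/4$, and demand $m$ has positive probability. In every Bayes–Nash equilibrium of every protocol, a uniformly chosen client, conditioned on having demand $m$, participates in an expected fraction of rounds less than $8/(D\Phi)$.*

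*Proof Sketch.* Suppose that each type consumes at most a fixed multiple of its demand. The incentive constraints then keep every type's probability below a multiple of the curve $X$. A separating hyperplane converts this type-by-type statement into one distribution under which higher participation would overspend the simplex. See Appendix A.3. ∎

**Proposition 3.2 (Matching protocol).** *Algorithm 1 is feasible and truthful on $\mathcal C(u)$. With the default parameters its staleness is at most $72D\Phi$. The multi-round protocol is truthful for every horizon. On profiles of total demand at most $D$, it guarantees with certainty that*
$$\nu_{\max}\le288\,D\Phi,\qquad S\ge\lfloor N/(144D)\rfloor.$$

*Proof Sketch.* The first-order condition for a client's choice gives $p_kX_{b_k}(p_k)\le\max\{d_k,b_k\}$, which makes the weights fit. A client's report does not affect its own menu. See Appendix A.4. ∎

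The order $N/D$ for the cohort cannot be improved, since all demands may equal $D/N$. Together, the two propositions give our main result.

**Theorem 3.3.** *For every reference curve $u$ and every $D\in[1,n_s]$,*
$$\tfrac1{16}\,D\,\Phi_u(D/N)\ \le\ \nu^*(u,D)\ \le\ 72\,D\,\Phi_u(D/N).$$

The next proposition places this between two benchmarks.

**Proposition 3.4.** *Without incentive constraints, the optimal staleness lies in $[D,4D]$. Among universally truthful rules it lies in $[n_s,2n_s]$, and random priority achieves the upper bound.*

Here *random priority* gives $\lfloor1/m\rfloor$ uniformly chosen clients their favorite weights and splits the remainder equally among the others. The proofs of Theorem 3.3 and Proposition 3.4 are in Appendix A.5.

*Discussion.* Up to absolute constants, $\Phi$ is the price of truthfulness. Proposition 3.4 also gives the Jensen gap emphasized in [2] a role in incentives. A random take-it-or-leave-it offer leaves a participant with a random weight. By Jensen's inequality, a sure weight delivers the same utility at lower expected cost. Algorithm 1 uses this saving, but it must collect the reports before revealing its draw.

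## 4 Examples

For $\rho\ge0$, let $u_\rho$ be a curve with $u_\rho'(r)=r^{-\rho}$. The class $\mathcal C(u_\rho)$ contains all $C^2$ curves $v$ with $v'>0$ whose relative risk aversion $-rv''(r)/v'(r)$ is at least $\rho$.

**Proposition 4.1.**

*(a) If the reference curve is quadratic, then $n_s/32\le\nu^*(u,D)\le2n_s$.*

*(b) For $u=u_\rho$, we have $\Phi=e^z$, where $z\ge0$ solves*
$$\psi_\rho(z):=\frac{e^{(\rho-1)z}-1-(\rho-1)z}{(\rho-1)^2}=\ln n,\qquad\psi_1(z):=z^2/2.$$
*This gives the values in Table 2.*

*(c) For fixed $\rho\ge1$, if $m\to0$ and $n\to\infty$, then $\nu^*(u_\rho,D)=(1+o(1))\,D\Phi$.*

The proof is in Appendix A.6.

**Table 2.** The price of truthfulness for fixed $\rho$.

| Risk aversion | $\Phi$ |
|---|---|
| $0\le\rho<1$ | between $n^{1-\rho}$ and $e^{1/(1-\rho)}n^{1-\rho}$ |
| $\rho=1$ | $e^{\sqrt{2\ln n}}$ |
| $\rho>1$ | $(1+o(1))\big((\rho-1)^2\ln n\big)^{1/(\rho-1)}$ as $n\to\infty$ |

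**Quadratic utilities.** FedUCA's experiments fit concave quadratics. Part (a) shows that, over this family, collecting thresholds can improve the worst-case staleness of a truthful rule by only a constant factor. This holds even when $D=1$, and even when every client has the same known increasing curve.

**Power laws.** Exponents near the transition occur in a related setting. He et al. [14] fit the loss of a language family as a negative power of its own sampling ratio, with exponents between about $0.07$ and $0.13$. Read as utilities, those curves have $\rho$ slightly above $1$. We do not claim that aggregation weights obey the same law.

## 5 Limitations and Future Work

Our types are fixed and depend only on a client's own weight. FedUCA refits its curves every round. The lower bound applies to any method that must handle fixed types as a special case. Our truthfulness guarantee does not cover clients who influence their future curves through training.

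We bound the delay and cohort parameters that enter the convergence analysis of [2]. We do not prove a lower bound on optimization error. Our weights satisfy (1) but need not be unbiased. The constants are not optimized, and the cohort bound is empty when $N<144D$.

## 6 Conclusion

For fixed own-weight utilities, one differential equation determines the optimal staleness of truthful aggregation up to absolute constants. With quadratic utilities, random priority is already optimal to within a constant. With relative risk aversion at least $\rho>1$, the price of truthfulness falls from linear to polylogarithmic in $n$, and no universally truthful rule obtains this gain.

## A Technical Appendices

### A.1 Notation

- $m=n_s/N$ is the weight cap, $D$ bounds the total demand, and $n=n_s/D$.
- $X_b$ is the menu with base level $b$, and $\Phi_u(b)=1/X_b(m)$.
- $H_d(p)=X_b(p)(u(p)-u(d))$ is the value of option $p$ to a client with curve $u$ and demand $d$.

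### A.2 Properties of the Menu

**Lemma A.1.** *The function $X=X_b$ is well defined, continuous and nonincreasing. Moreover:*

*(a) If $b\le p\le p'\le m$, then $p'X(p')\ge pX(p)/e$. In particular, $X(p)\ge\min\{1,b/(ep)\}$ on $(0,m]$.*

*(b) For $p>b$, the derivative $H_d'(p)$ has the sign of $d-pX(p)$.*

*(c) For $s\ge1$, we have $\Phi_u(sb)\le\Phi_u(b)\le es\,\Phi_u(sb)$.*

*Proof.* The case $b\ge m$ is trivial, so let $b<m$. The right side of (2) is continuous and locally Lipschitz in $P$. By concavity it is at least $(1-e^{-z})P$. Hence the solution is unique, increases strictly, and reaches $m$ at a finite $z$. The same bound gives $(\ln(Pe^{-z}))'\ge-e^{-z}$, and integrating proves (a).

For $p>b$, equation (2) reads
$$(\ln X)'(p)=-\frac{u'(p)}{u(p)-u(pX(p))}. \tag{3}$$
Therefore
$$H_d'(p)=X(p)u'(p)\,\frac{u(d)-u(pX(p))}{u(p)-u(pX(p))},$$
which proves (b).

For (c), let $R=X_{sb}/X_b$. By (a), $1\le R(p)\le es$ for $p\le sb$. For $p>sb$, both menus satisfy (3), whose right side is decreasing in $X(p)$. So $R'\le0$ wherever $R>1$, and $R'\ge0$ wherever $R<1$. Hence $R(m)\in[1,es]$. ∎

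**Lemma A.2.** *Let $(v,\gamma)\in\mathcal C(u)$ have demand $d$. Let $p$ be the smallest acceptable maximizer of $X_b(r)(v(r)-\gamma)$. Then $pX_b(p)\le\max\{d,b\}$. If $d<b/e$, then $X_b(p)=1$.*

*Proof.* The acceptable weights form a compact interval, so $p$ exists. By Lemma A.1(a), both claims follow once we show that $p>b$ implies $pX_b(p)\le d$. This is clear if $p=d$.

Suppose $p>\max\{b,d\}$. Then $v(p)>\gamma$, since otherwise $d$ would also be a maximizer. Because $v$ is a concave function of $u$, every $r\in[d,p]$ satisfies
$$v(r)-\gamma\ge(v(p)-\gamma)\,\frac{u(r)-u(d)}{u(p)-u(d)}.$$
Optimality of $p$ now gives $H_d(r)\le H_d(p)$ on $[d,p]$. Thus $H_d'(p)\ge0$, and Lemma A.1(b) gives $pX_b(p)\le d$. ∎

### A.3 Proof of Proposition 3.1

Fix $\varepsilon\in(0,1)$ and demands $0<a_0<\dots<a_J\le m$ with $a_{j+1}\le(1+\varepsilon)a_j$. Type $j$ has curve $u$ and threshold $u(a_j)$. Put $\Delta_j=u(a_{j+1})-u(a_j)>0$.

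A *family* assigns to each type $j$ a joint law of a weight $A\in[0,m]$ and a decision $I\in\{0,1\}$, with $I=0$ when $A=0$. Write
$$x_j=\mathbb E_jI,\qquad U_j=\mathbb E_j[I\,(u(A)-u(a_j))],\qquad c_j=\mathbb E_jA.$$
Call the family *compatible* if every $U_j\ge0$ and
$$x_{j+1}\Delta_j\le U_j-U_{j+1}\le x_j\Delta_j\qquad(0\le j<J). \tag{4}$$
These are the usual adjacent incentive constraints [15]. They are preserved under mixtures.

**Lemma A.3.** *Let $\kappa>0$. If a compatible family has $c_j\le\kappa a_j$ for all $j$, then $x_J\le(1+\varepsilon)\kappa\,X_{ea_0}(a_J)$.*

*Proof.* Write $X=X_{ea_0}$. By (4), $x_0\ge\dots\ge x_J$, and we may assume $x_J>0$. Define $q_j$ by
$$u(q_j)=\mathbb E_j[u(A)\mid I=1].$$
Since $U_j\ge0$, we have $q_j\in[a_j,m]$. Jensen's inequality gives $x_jq_j\le c_j$. With $y_j=x_j/((1+\varepsilon)\kappa)$, it follows that
$$y_jq_j\le a_j,\qquad y_{j+1}q_{j+1}\le a_j. \tag{5}$$

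We prove $y_j\le X(q_j)$ by induction. This suffices, since $X(q_J)\le X(a_J)$. For $j=0$, Lemma A.1(a) gives $y_0\le a_0/q_0\le X(q_0)$.

Assume the claim for $j$. If $q_{j+1}\le q_j$, then $y_{j+1}\le y_j\le X(q_j)\le X(q_{j+1})$. Otherwise put
$$W=y_{j+1}(u(q_{j+1})-u(a_j))>0,\qquad H=H_{a_j}.$$
The left inequality in (4) and the induction hypothesis give
$$W\le y_j(u(q_j)-u(a_j))\le H(q_j). \tag{6}$$
In particular, $q_j>a_j$. By (5) and (6), the concave function
$$p\mapsto a_j(u(p)-u(a_j))-Wp$$
is nonnegative at $q_j$ and at $q_{j+1}$. It is therefore nonnegative between them.

Consider any $p\in[q_j,q_{j+1}]$ with $H(p)<W$. Then
$$pX(p)<\frac{Wp}{u(p)-u(a_j)}\le a_j<p.$$
So $X(p)<1$, which means $p>ea_0$, and Lemma A.1(b) gives $H'(p)>0$.

On this interval, $H$ is continuous, starts at or above $W$, and increases wherever it is below $W$. Hence $H(q_{j+1})\ge W$. This is the inequality $X(q_{j+1})\ge y_{j+1}$. ∎

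**Lemma A.4.** *There is a finitely supported distribution of types with curve $u$, with mean demand at most $(1+\varepsilon)a_0$ and positive mass on every $a_j$, such that the following holds for independent draws. In every Bayes–Nash equilibrium of every protocol, the expected participation frequency of a uniformly chosen client, given that it has type $J$, is less than*
$$\bar x=\frac{(1+\varepsilon)^2}{Na_0}\,X_{ea_0}(a_J).$$

*Proof.* Set $\kappa=(1+\varepsilon/2)/(Na_0)$. Let $C$ be the set of vectors $c$ arising from compatible families with $x_J\ge\bar x$. It is convex. By Lemma A.3 it is disjoint from
$$Q=\{c\in\mathbb R^{J+1}:c_j\le\kappa a_j\text{ for all }j\}.$$

Suppose $C$ is nonempty, and separate it from $Q$ by a hyperplane. The normal vector is nonnegative, because $Q$ is unbounded below in every coordinate. After normalizing, we obtain a probability vector $w$ with $w\cdot c\ge\kappa\,w\cdot a$ on $C$.

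All vectors in $C$ are nonnegative, and $\kappa>1/(Na_0)$. We can therefore mix a small amount of the uniform distribution into $w$, so that $w$ has full support and
$$w\cdot c>\frac{\mu}{Na_0}\quad\text{for all }c\in C,\qquad\text{where }\mu=w\cdot a\ge a_0. \tag{7}$$
If $C$ is empty, any $w$ with full support satisfies (7).

Define the distribution as follows. With probability $a_0/\mu$, draw the type from $w$. Otherwise use demand $\varepsilon a_0$. The mean demand is at most $(1+\varepsilon)a_0$.

Fix a protocol and an equilibrium. Assign to type $j$ the law of a client's weight and decision given that it has type $j$, averaged over clients and rounds. A client can always decline, so $U_j\ge0$. A client can also play an adjacent type's entire strategy, including its participation decisions. Since types are independent, it then obtains that type's law. Neither deviation is profitable, so
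$$U_j\ge U_{j+1}+x_{j+1}\Delta_j,\qquad U_{j+1}\ge U_j-x_j\Delta_j.$$
The family is thus compatible. If $x_J\ge\bar x$, then (7) shows that a uniformly chosen client has expected weight at least
$$(a_0/\mu)\,w\cdot c>1/N.$$
This contradicts $\sum_k\alpha_k=1$. ∎

*Proof of Proposition 3.1.* Take $\varepsilon=1/4$, $a_0=D/(5N)$ and $a_J=m$. The expected total demand is at most $D/4$. Since $ea_0<D/N$, Lemma A.1(c) gives
$$\bar x\le\frac{125}{16D\Phi}<\frac8{D\Phi}.\qquad∎$$

*Remark.* A client of demand $m$ gains nothing by participating, but the bound does not rely on this. Lemma A.1(a) gives $X_b(m/2)\le2eX_b(m)$. Taking $a_J=m/2$ therefore proves the same bound, within a factor $2e$, for clients of demand $m/2$.

### A.4 Proof of Proposition 3.2

**Feasibility.** Fix any reports and a group $G$, and let $D'=\sum_{k\notin G}d_k$. Since $d_k\le m$, we have $D_k\ge D'$. Lemma A.2 gives
$$\sum_{k\notin G}f_kp_k\le\frac{1-m}{1+\lambda}\sum_{k\notin G}\Big(\frac{d_k}{D_k}+\frac\lambda N\Big)\le1-m.$$

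Since $f_k\le1$, each interval contains at most one point of $y+\mathbb Z$, and it contains one with probability $f_k$. Let $h:[0,\infty)\to[0,m]$ equal $p_k$ on the interval of client $k$, and $0$ beyond the last interval. It is nonincreasing, so the weight assigned in step 4 is
$$\sum_{i\ge0}h(y+i)\le m+\int_0^\infty h\le1.$$
Each member of $G$ then receives at most $1/g\le m$.

**Truthfulness.** Condition on $G$. If $k\in G$, its report is unused. If $k\notin G$, its report affects neither $D_k$ nor $b_k$. Any report yields some weight $p$ with probability proportional to $X_{b_k}(p)$, and weight zero otherwise. The honest report selects the best such $p$.

In the multi-round protocol, each round has the same law as Algorithm 1, and participation decisions do not affect later weights. Truthfulness follows by linearity of expectation.

**Staleness.** Use the defaults and let the total demand be at most $D$. Then $D_k\le D+m\le3D/2$. We apply Lemma A.1(c) in two cases:

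- If $b_k\ge D/N$, then $D_k\Phi_u(b_k)\le\frac32D\Phi$.
- If $b_k<D/N$, then taking $s=D/(11D_k)$ gives $D_k\Phi_u(b_k)\le\frac e{11}D\Phi$.

In both cases,
$$f_k\ge\frac1{24D_k\Phi_u(b_k)}\ge\frac1{36D\Phi}. \tag{8}$$
Each client is outside $G$ with probability at least $1/2$, so $\pi_k\ge1/(72D\Phi)$.

**Cohort size.** There are $N'\ge N/2$ clients outside $G$. By Markov's inequality, at least half of them satisfy
$$d_k\le2D'/N'\le4D_k/N<b_k/e.$$
For these clients, Lemma A.2 gives $X_{b_k}(p_k)=1$, so $f_k\ge1/(36D)$. For every offset, step 4 selects at least $\lfloor\sum_kf_k\rfloor\ge\lfloor N/(144D)\rfloor$ clients. All selected clients participate.

**Maximum delay.** Fix $k$ and a group not containing it. In that group's rounds, $k$ is selected when the offset lies in a fixed half-open arc of length $f_k$ in $\mathbb R/\mathbb Z$.

Choose a Fibonacci number $q\in[2/f_k,4/f_k]$. The corresponding convergent $r/q$ of $\omega$ is in lowest terms and satisfies $|\omega-r/q|<1/q^2$. Any $q$ consecutive offsets are therefore obtained from $q$ equally spaced points by moving each less than $1/q$, all in the same direction. They meet every half-open arc of length $2/q\le f_k$.

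By (8), client $k$ thus participates in every window of $2q\le8/f_k\le288D\Phi$ rounds. ∎

### A.5 Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* The upper bound is Proposition 3.2. For the lower bound, take a truthful rule of staleness $\nu$ and the distribution of Proposition 3.1. Honest play is an equilibrium of the one-round protocol.

Condition on a client having demand $m$. Since $D-m\ge D/2$, Markov's inequality shows that the total demand is at most $D$ with probability at least $1/2$. Hence $1/(2\nu)<8/(D\Phi)$, that is, $\nu>D\Phi/16$. ∎

*Proof of Proposition 3.4.* Every rule satisfies $\sum_k\pi_kd_k\le1$. Equal demands $D/N$ therefore force staleness at least $D$. If the demands are known, use steps 1, 4 and 5 of Algorithm 1 with $K=2$, $p_k=d_k$ and $f_k=(1-m)/D$. This is feasible as above and gives $\pi_k\ge1/(4D)$.

Now take a universally truthful rule. Give every client curve $u$ and demand $1/(2N)$. Some client $k$ has $\mathbb E\alpha_k\le1/N$. Change its demand to $m$, which keeps the total at most $1$.

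For any outcome of the server's randomness in which $k$ now participates, it receives weight $m$. It must also have received $m$ in the original profile, or it would have gained by misreporting. Thus $m\pi_k\le1/N$ in the new profile, so $1/\pi_k\ge n_s$.

Random priority is feasible because $N-\lfloor1/m\rfloor\ge1/m$. It is universally truthful, since a chosen client gets its favorite weight and the other reports are unused. Its staleness is at most $N/\lfloor1/m\rfloor\le2n_s$. ∎

### A.6 Proof of Proposition 4.1

**(a)** A quadratic extends to $0$, and (3) gives $(\ln X_b)'\le-u'(p)/(u(p)-u(0))$ for $p>b$. For $b\le m$, integration yields
$$X_b(m)\le\frac{u(b)-u(0)}{u(m)-u(0)}\le\frac{b\,u'(0)}{m(u'(0)+u'(m))/2}\le\frac{2b}m.$$
So $\Phi\ge n/2$, and Theorem 3.3 gives $\nu^*\ge n_s/32$. The upper bound follows from Proposition 3.4.

**(b)** For $u_\rho$, equation (2) becomes
$$(\ln P)'(z)=\int_0^ze^{(\rho-1)t}\,dt.$$
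Hence $\ln(P(z)/b)=\psi_\rho(z)$. Setting $P=m$ and $b=D/N$ gives $\psi_\rho(z)=\ln n$. The rows of Table 2 follow:

- For $\rho<1$, the equation rearranges to $z=(1-\rho)\ln n+(1-e^{-(1-\rho)z})/(1-\rho)$.
- For $\rho=1$, it gives $z=\sqrt{2\ln n}$.
- For $\rho>1$, it gives $e^{(\rho-1)z}\sim(\rho-1)^2\ln n$.

**(c)** For $\rho\ge1$, we have $\psi_\rho'(z)\to\infty$. Changing $\ln n$ by a constant therefore changes $z$ by $o(1)$. Thus, for every fixed $s>0$,
$$\Phi_u(sD/N)=(1+o(1))\,\Phi. \tag{9}$$

Fix $\varepsilon\in(0,1/2)$. Run Algorithm 1 with $\lambda=\varepsilon$, $\underline D=D$ and $K=\lfloor N/g\rfloor$. Here $K\to\infty$, because $N/g\ge2n_s/3$. Since $D\le D_k\le D+m$,
$$\nu^*\le\frac K{K-1}\cdot\frac{(1+\varepsilon)(D+m)}{1-m}\,\Phi_u(\varepsilon D/N)=(1+\varepsilon+o(1))\,D\Phi.$$

For the lower bound, apply Lemma A.4 with $a_J=m$ and
$$a_0=\frac{(1-2\varepsilon)D}{(1+\varepsilon)N}.$$
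The total demand of any $N-1$ clients has mean at most $(1-2\varepsilon)D$ and variance at most $mD$. Once $m\le\varepsilon$, Chebyshev's inequality bounds the probability that it exceeds $D-m$ by $m/(\varepsilon^2D)=o(1)$. The argument for Theorem 3.3 then gives
$$\nu^*\ge(1-o(1))\,\frac{1-2\varepsilon}{(1+\varepsilon)^3}\,D\,\Phi_u(eD/N).$$
Apply (9) and let $\varepsilon\to0$. ∎
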